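\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\algorithmicrequire}{\textbf{Inputs:}}
\renewcommand{\algorithmicensure}{\textbf{Return:}}

\begin{document}
\title{Consistent One-Bit Compressed Sensing\\ by an Optimal Greedy Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze probit matching pursuit (PMP), a greedy algorithm without tuning parameters that looks for a sparse vector reproducing given sign measurements. Consider $m\gg s\log(n/s)$ Gaussian sign measurements of an $s$-sparse signal in $\R^n$, where $\log\log n\ll s\ll n$. We prove that PMP stops at a vector that matches all $m$ signs and has at most $(2+o(1))s$ nonzero entries. The factor $2$ is sharp. However large $m$ is, no algorithm in a broad greedy class can guarantee $(2-\epsilon)s$, and a low-degree bound gives evidence that no efficient algorithm can. We also determine the sharp factor when $m$ is proportional to $s\log(n/s)$. Finally, when $m/s$ is at most polynomial in $n/s$, we show that $O(s)$ iterations suffice for all signals simultaneously.
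\end{abstract}

\section{Introduction}

In compressed sensing one observes $A\hat x$, where $A\in\R^{m\times n}$ and $\hat x\in\R^n$ has at most $s$ nonzero entries. Finding the sparsest solution of a linear system is hard in the worst case. For a Gaussian matrix with $m\ge Cs\log(n/s)$ rows the difficulty disappears: orthogonal matching pursuit (OMP), for example, solves the problem in $O(s)$ iterations \cite{Zh}. This paper determines how much of this survives when only signs are observed.

\subsection{One-Bit Compressed Sensing}

In the model of Boufounos and Baraniuk \cite{BB} the data are $y=\sign(A\hat x)$, with $\|\hat x\|_2=1$. A vector $x$ is \emph{consistent} if $y_i(Ax)_i>0$ for all $i$. The ideal decoder is
\begin{equation}\label{l0}
\min\|x\|_0\quad\text{s.t.}\quad x\text{ is consistent}.
\end{equation}
Jacques, Laska, Boufounos and Baraniuk \cite{JLBB} showed that, for Gaussian $A$, every consistent $s$-sparse unit vector lies within $O(\frac sm\log\frac{mn}s)$ of $\hat x$. Accordingly, Liu, Gong and Xu \cite{LGX} call $x$ a \emph{solution} if it is consistent and $\|x\|_0\le\|\hat x\|_0$. Can a solution be computed efficiently? If not, how many extra nonzero entries does consistency cost?

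\subsection{Previous Work}

Matching sign pursuit (MSP) \cite{Bo}, binary iterative hard thresholding (BIHT) \cite{JLBB} and sign truncated matching pursuit (STrMP) \cite{LGX} were designed to find solutions. The authors of \cite{LGX} asked for a convergence theory like that of OMP. It is now known that BIHT attains error $\widetilde O(s/m)$, with or without normalization \cite{FJPY,MM,MMu}. Its output is sparse, but these results do not make it consistent. Linear programming \cite{PV} and AdaBoost \cite{CKLG} give consistent outputs, with no $O(s)$ bound on the support. General bounds for fully corrective greedy methods \cite{SSZ,AxS} depend on a norm, a condition number or a target accuracy. For arbitrary matrices, \eqref{l0} is hard to approximate within any constant factor \cite{AK}. For random labels, it has been studied by the replica method \cite{XOK}. We know of no published efficient algorithm that provably returns a consistent $O(s)$-sparse vector for general $s$-sparse signals.

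Two further lines of work are close to ours. In sparse regression codes, each greedily chosen Gaussian column carries about $\log n$ nats \cite{VST}. In sparse linear regression, about $2s\log n$ samples suffice for OMP \cite{FR}, and there is evidence of a computational barrier at that point \cite{GZ,FP}. Our factor $2$ comes from the interaction of these two effects. Probit entropies like the function $h$ below also occur in information-theoretic bounds for support recovery \cite{SC}.

\subsection{Our Contribution}

PMP keeps the match, identify and update steps of STrMP. It replaces the truncated square by the probit loss and removes the normalization constraint. In statistical terms it is forward selection for probit regression, continued until the data are separated. We prove the following.
\begin{enumerate}
\item If $m/(s\log(n/s))\to\alpha\in(0,\infty]$, then PMP returns a consistent vector with at most $(\kappa(\alpha)+o(1))s$ nonzero entries. The function $\kappa$ is explicit, and $\kappa(\infty)=2$. Nothing is assumed about the sizes of the entries of $\hat x$.
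\item If $m/s$ is at most polynomial in $n/s$, one matrix serves all signals, with $O(s)$ iterations. This is a one-bit counterpart of Zhang's theorem \cite{Zh}.
\item No greedy algorithm, in the sense of Section 3, improves on $\kappa(\alpha)$. The same threshold holds for low-degree tests when $s=n^{o(1)}$.
\end{enumerate}
In particular, STrMP, MSP and BIHT cannot guarantee a solution within a small power of $n/s$ iterations. In contrast to the linear case, taking more measurements does not remove the obstruction.

\subsection{Terminology and Organization}

Throughout, $A$ has independent $N(0,1)$ entries, $B=\diag(y)A$, and
\begin{equation}\label{regime}
n\to\infty,\qquad s/\log\log n\to\infty,\qquad L:=\log(n/s)\to\infty .
\end{equation}
``With high probability'' (w.h.p.) means with probability tending to one. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\|\cdot\|$ is the Euclidean norm. We write $A_j$ for a column, $A_S$ for the columns in $S\subset[n]$, and $x|_S$ for $x$ with the entries outside $S$ set to zero. A set $S$ is \emph{feasible} if it supports a consistent vector. The standard normal density and distribution function are $\phi$ and $\Phi$. Scalar functions act entrywise on vectors.

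Section 2 presents PMP and its guarantees. Section 3 states the lower bounds, and Section 4 concludes. The proofs are in the appendices.

\section{PMP Algorithm}

Define
\[
\ell=-\log\Phi,\qquad \lambda=-\ell'=\phi/\Phi,\qquad \Psi(t)=\sum_i\ell(t_i).
\]
The loss of STrMP is a limit of this one, since $r^{-2}\ell(rt)\to\frac12\min\{t,0\}^2$ as $r\to\infty$. Our reason for choosing $\ell$ is the classical identity
\begin{equation}\label{ode}
\ell''(t)=\lambda(t)^2+t\lambda(t).
\end{equation}
If $t$ minimizes $\Psi$ over a subspace, then $\sum t_i\lambda(t_i)=0$, and so $\sum\ell''(t_i)=\sum\lambda(t_i)^2$. Thus the total curvature equals the squared norm of the gradient at every iterate, whatever the signs are.

\begin{algorithm}[htb]
\caption{Probit Matching Pursuit (PMP)}
\begin{algorithmic}[1]
\REQUIRE $A\in\R^{m\times n}$, $y\in\{-1,1\}^m$
\STATE \textbf{Initialization:} $B=\diag(y)A$, $S=\emptyset$
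\WHILE{$Bx\ge\mathbf 1$ has no solution supported on $S$}
\STATE \textbf{Update:} $x=\argmin\{\Psi(Bx):\supp x\subset S\}$
\STATE \textbf{Match:} $p=B^\top\lambda(Bx)$
\STATE \textbf{Identify:} add $\argmax_{j\notin S}|p_j|$ to $S$ (the smallest index in a tie)
\ENDWHILE
\ENSURE $x/\|x\|$, where $Bx\ge\mathbf 1$ and $\supp x\subset S$
\end{algorithmic}
\end{algorithm}

The first index maximizes $|A_j^\top y|$, exactly as in STrMP. The output is consistent, and its sparsity is at most the number of iterations.

To state the bound, let $g\sim N(0,1)$. For $0<\sigma\le1$ put $a=\sqrt{1-\sigma^2}/\sigma$ and
\[
\ip f_\sigma=2\,\E[\Phi(ag)f(ag)],\qquad h(\sigma)=\ip\ell_\sigma,\qquad J(\sigma)=\ip{\lambda^2}_\sigma .
\]
These are the entropy and the Fisher information of one sign when a part of the signal of norm $\sigma$ is still unknown. By Lemma \ref{scalar}, $J$ increases from $0$ to $2/\pi$. For $\pi<\alpha<\infty$ define $\sigma_\alpha$ by $J(\sigma_\alpha)=2/\alpha$, and set
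\[
\kappa(\alpha)=\begin{cases}\alpha\log2,&0<\alpha\le\pi,\\ 2h(\sigma_\alpha)/J(\sigma_\alpha),&\pi<\alpha<\infty,\\ 2,&\alpha=\infty.\end{cases}
\]
The same lemma shows that $\kappa$ is continuous on $(0,\infty]$, and that $\kappa(\alpha)>1$ exactly when $\alpha>1/\log2$.

\begin{theorem}\label{main}
Assume \eqref{regime} and $m/(sL)\to\alpha\in(0,\infty]$. Let $\hat x$ be any $s$-sparse unit vector independent of $A$, and let $y=\sign(A\hat x)$. For every fixed $\epsilon>0$, w.h.p.\ PMP stops after at most $(\kappa(\alpha)+\epsilon)s$ iterations.
\end{theorem}

\begin{theorem}\label{unif}
Assume \eqref{regime} and $m\le s(n/s)^\gamma$ for a fixed $\gamma>0$. There is a constant $C_\gamma$ such that w.h.p.\ the following holds. For every $y\in\{-1,1\}^m$ that has a consistent $s$-sparse vector, PMP stops after at most $C_\gamma s$ iterations.
\end{theorem}

\begin{remark}
Here is the idea behind Theorem \ref{main}. Suppose that $r$ true indices, of total norm $\sigma$, are missing. The loss is then about $mh(\sigma)$. The best true column lowers it by at least about $mJ(\sigma)/(2r)$, and the best irrelevant column by about $L$. So true columns win until $mJ(\sigma)\approx2rL$. The remaining loss is then removed in $2rh(\sigma)/J(\sigma)$ steps, and $h/J\to1$ as $\sigma\to0$.
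\end{remark}

\begin{remark}
Each iteration needs one linear feasibility test and one unconstrained convex minimization. The latter need not be exact. By Lemma \ref{det}, an error $1/(mn)$ in the objective changes the normalized correlations by $O(1)$, whereas the proofs compare them with thresholds of order at least $\sqrt L$. Any deterministic solver of this accuracy that sees only $y$ and $A_S$ may be used.
\end{remark}

\begin{remark}
In the setting of Theorem \ref{unif}, the output is within $O(sL/m)$ of $\hat x$, uniformly in $\hat x$. This follows from \eqref{vc}, applied to supports of size $C_\gamma s$.
\end{remark}

\section{Lower Bounds}

A \emph{greedy algorithm} is given $y$ and works in rounds. In each round it chooses a measurable score $f:[n]\times\R^m\to\R$, using everything it has seen and private randomness. It then receives the index $j$ and the column $A_j$ that maximize $f(j,A_j)$ among the indices not yet received, with ties going to the smallest index. Its output must be supported on received indices. Its computing time is unrestricted.

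PMP and STrMP use one round per iteration. MSP and BIHT use $O(s)$ rounds per iteration. Backward steps, other losses and exhaustive search over the received columns are all allowed.

The hard signal has one large entry and $s-1$ small ones:
\begin{equation}\label{hard}
\hat x=\sqrt{1-\sigma^2}\,e_1+\frac{\sigma}{\sqrt{s-1}}\sum_{j\in U}e_j,
\end{equation}
where $U$ is a uniform $(s-1)$-subset of $\{2,\dots,n\}$, independent of $A$.

\begin{theorem}\label{greedy}
Assume \eqref{regime} and $m/(sL)\to\alpha\in(0,\infty]$, and fix $0<\kappa'<\kappa(\alpha)$. There are $\delta>0$ and $\sigma=\sigma_n\in(0,1)$ with the following property. For the signal \eqref{hard}, a greedy algorithm with at most $s(n/s)^\delta$ rounds has probability $o(1)$ of returning a consistent vector with at most $\kappa's$ nonzero entries.
\end{theorem}

For algorithms that see the whole matrix we prove a low-degree bound. Let $\PP$ be the law of $(A,y)$ under \eqref{hard}. Let $\QQ$ be its law when $y=\sign(\sqrt{1-\sigma^2}A_1+\sigma\xi)$, with $\xi\sim N(0,I_m)$ independent of $A$. A function has \emph{column degree} at most $d$ if it is a sum of functions in $L^2(\QQ)$, each depending only on $y$, $A_1$ and $d$ other columns. This is a form of coordinate degree \cite{Ku}, and it covers all polynomials of degree $d$.

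\begin{theorem}\label{ld}
In the setting of Theorem \ref{greedy}, assume also that $s=n^{o(1)}$. Under $\QQ$, w.h.p.\ no consistent vector has at most $\kappa's$ nonzero entries. Moreover, uniformly over $f\in L^2(\PP)$ of column degree at most $\delta(s-1)$,
\[
|\E_\PP f-\E_\QQ f|\le o(1)\Big(\sqrt{\Var_\PP f}+\sqrt{\Var_\QQ f}\Big).
\]
\end{theorem}

\begin{remark}
A decoder attaining $\kappa's$ would distinguish $\PP$ from $\QQ$ with vanishing error, while low-degree functions cannot even weakly separate them in the sense of \cite{FP}. This is a standard form of evidence for hardness. It is not a lower bound against all polynomial-time algorithms.
\end{remark}

\section{Conclusion}

Exact consistency with Gaussian sign measurements can be reached efficiently at a constant cost in sparsity. For greedy algorithms the best constant is $\kappa(\alpha)$, and PMP attains it without knowing $s$. We do not know the best constant in Theorem \ref{unif}. It also remains open to derive the lower bound from a standard complexity assumption.

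\appendix
\section{Proofs of Theorems 1 and 2}

\subsection{Estimates for Arbitrary Signs}

In this subsection $y$ is any sign vector. Put
\[
F(S)=\inf\{\Psi(Bx):\supp x\subset S\}.
\]
Then $F(S)=0$ if $S$ is feasible, and $F(S)\ge\log2$ otherwise.

Conditioned on being positive, $t+g$ has mean $t+\lambda(t)$ and variance $1-\ell''(t)$. With \eqref{ode} this gives $0<\ell''<1$. A nonnegative function $f$ with $1$-Lipschitz gradient satisfies $\|\nabla f\|^2\le2f$, so $\sqrt{2f}$ is $1$-Lipschitz. This applies to $\ell$ and $\Psi$.

Almost surely all square submatrices of $A$ are nonsingular. Let $S$ be infeasible, so that $|S|<m$. Suppose that a nonzero $x$ supported on $S$ had $Bx\ge0$. Fewer than $|S|$ entries of $Bx$ vanish, and the corresponding rows of $B_S$ are independent. A small perturbation of $x$ would therefore be consistent, which is impossible. Hence $\Psi(Bx)$ is coercive on vectors supported on $S$, and it has a unique minimizer $x(S)$. Write
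\[
t=Bx(S),\qquad w=\lambda(t),\qquad \mu(S)=\max_{j\notin S}\frac{|\ip{B_j,w}|}{\|w\|}.
\]
Optimality gives $B_S^\top w=0$, and hence $\ip{w,t}=0$. Thus the Bregman divergence of $\Psi$ at $t$ is
\[
D(t')=\Psi(t')-F(S)+\ip{w,t'}\ge0 .
\]

\begin{lemma}\label{det}
If $S$ is infeasible, then $cF(S)\le\|w\|^2\le2F(S)$, and $\|\lambda(t')-w\|^2\le2D(t')$ for all $t'\in\R^m$.
\end{lemma}

\begin{proof}
Both upper bounds are instances of $\|\nabla f\|^2\le2f$. The function $\ell/(\lambda^2+\ell'')$ tends to $1/2$ at $-\infty$ and to $0$ at $+\infty$, so it is bounded. By \eqref{ode}, $\sum_i(\lambda^2+\ell'')(t_i)=2\|w\|^2$. This gives the lower bound.
\end{proof}

Let $S$ be infeasible and $0<M\le u$. Call $j\notin S$ \emph{$(M,u)$-bad} if $|\ip{B_j,w}|\ge M\|w\|$ but
\[
F(S)-F(S\cup\{j\})<\frac{M^2}2\Big(1+\frac{C_1u}{\sqrt{F(S)}}\Big)^{-2}.
\]
Here $C_1$ is an absolute constant, chosen by Lemma \ref{det} so that $3/\|w\|\le C_1/\sqrt{F(S)}$.

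\begin{lemma}\label{step}
Fix $y$ and $A_S$. A standard Gaussian column is $(M,u)$-bad with probability at most $2e^{-u^2/2}$.
\end{lemma}

\begin{proof}
Let $g\sim N(0,I_m)$, $t_r=\sqrt{1+r^2}\,t+rg$ and $q(r)=\E D(t_r)=\E\Psi(t_r)-F(S)$. We have $\partial_rt_r=(rt_r+g)/(1+r^2)$. Gaussian integration by parts, \eqref{ode} and Lemma \ref{det} give, for $r\ge0$,
\[
q'(r)=\frac r{1+r^2}\E\|\lambda(t_r)\|^2\le r\big(\|w\|+\sqrt{2q(r)}\big)^2 .
\]
Since $q(0)=0$ and $q$ increases, integration yields $\sqrt{2q(r)}\le r(\|w\|+\sqrt{2q(r)})$. Therefore $\sqrt{2q(r)}\le r\|w\|/(1-r)$ for $r<1$.

Take $r=M\|w\|/(\|w\|+3u)^2$. Then $r\le1/12$ and $r\|w\|\le u$, so $\sqrt{2q(r)}\le r(\|w\|+2u)$. The map $g\mapsto\sqrt{2D(t_r)}$ is $r$-Lipschitz. By Gaussian concentration it is at most $r(\|w\|+3u)$, except with probability $e^{-u^2/2}$. If this holds and $\ip{g,w}\ge M\|w\|$, then
\[
F(S)-\Psi(t_r)=r\ip{g,w}-D(t_r)\ge\frac{M^2\|w\|^2}{2(\|w\|+3u)^2}.
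\]
Apply this to $g=B_j$ and to $g=-B_j$.
\end{proof}

The next lemma bounds the Shtarkov sum \cite{Sh} of the probit model.

\begin{lemma}\label{count}
For $G\in\R^{N\times k}$ and $0<\theta\le1$,
\[
\sum_{y\in\{-1,1\}^N}\sup_xe^{-\Psi(\diag(y)Gx)}\le\theta^{-k}e^{\theta N}.
\]
\end{lemma}

\begin{proof}
For $g\sim N(0,I_N)$ we have $e^{-\Psi(\diag(y)Gx)}=\Pr\{\sign(Gx+g)=y\}$. So the sum is at most the expected number of open orthants met by $g+\operatorname{range}G$. This number is at most $\sum_{i\le k}\binom Ni\le\theta^{-k}(1+\theta)^N$.
\end{proof}

We can now show that PMP removes about $L$ units of loss per iteration, all the way to exact consistency.

\begin{lemma}\label{finish}
Fix $K\ge1$ and $\epsilon\in(0,1)$. For each $S$ with $|S|\le Ks$, let $\mathcal Y(S)$ be a set of at most $e^{KsL}$ sign vectors, determined by $A_S$. W.h.p., for all such $S$ and all $y\in\mathcal Y(S)$ with $F(S)\le KsL$, PMP started from $S$ stops within $F(S)/L+\epsilon s$ iterations.
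\end{lemma}

\begin{proof}
Fix a small $\delta>0$. Put $k=\lceil(K+1)s\rceil$, $M^2=2(1-\delta)L$ and $u^2=K'\log n$, where $K'$ is large in terms of $K$ and $\delta$.

Fix $S'\supset S$ with $|S'\setminus S|\le k$, condition on $A_{S'}$, and fix $y\in\mathcal Y(S)$. If $S'$ is infeasible, then for large $n$
\[
\Pr\{\mu(S')<M\}=(1-2\Phi(-M))^{n-|S'|}\le\exp(-se^{\delta L/2}).
\]
There are $e^{O(sL)}$ triples $(S,S',y)$. So w.h.p.\ $\mu(S')\ge M$ whenever $S'$ is infeasible.

Next fix $S$, $y\in\mathcal Y(S)$ and distinct $j_1,\dots,j_k\notin S$, and expose these columns in order. By Lemma \ref{step}, the probability that at least $\delta s$ of the $j_i$ are $(M,u)$-bad for $S\cup\{j_1,\dots,j_{i-1}\}$ is at most $2^k(2e^{-u^2/2})^{\delta s}$. There are $n^{O(s)}$ choices. For large $K'$, w.h.p.\ every run therefore has fewer than $\delta s$ bad steps among its first $k$.

Put $v=C_1u$ and $G(F)=F+4v\sqrt F+v^2\log(F/\log2)$. On $[\log2,\infty)$ this function is nonnegative and concave, and $G'(F)=(1+v/\sqrt F)^2$. Hence each step that is not bad either reaches a feasible set or lowers $G$ by at least $M^2/2$. Since $\log n=L+\log s$, \eqref{regime} gives
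\[
\frac{\log n\,\log(sL)}{sL}\le\frac{\log L+2\log s+\log^2s}{s}\to0 .
\]
Thus $G(F(S))=F(S)+o(sL)$. The run, truncated after $k$ iterations, has length at most
\[
\delta s+\frac{F(S)}{(1-\delta)L}+o(s).
\]
For small $\delta$ this is at most $F(S)/L+\epsilon s<k$, so the run stops before the truncation.
\end{proof}

\subsection{A Fixed Signal}

For $f\ge0$ we have
\begin{equation}\label{lin}
\ip f_\sigma\le4\sigma\big(\|\Phi f\|_{L^1(\R)}+\|\Phi f\|_\infty\big).
\end{equation}
This is clear for $\sigma\ge1/2$. For $\sigma\le1/2$, the density of $ag$ is at most $\sigma$.

\begin{lemma}\label{scalar}
The ratios $h(\sigma)/\sigma$ and $J(\sigma)/\sigma$ lie in $[c,C]$ and have the same limit as $\sigma\to0$. Moreover $\ip{\ell''}_\sigma=J(\sigma)=\sigma h'(\sigma)$, and both $J$ and $h-J/2$ are strictly increasing.
\end{lemma}

\begin{proof}
Since $t\phi(t)$ is odd, $\ip{t\lambda}_\sigma=0$, and so $\ip{\ell''}_\sigma=J$. Let $\mathcal Lf=f''+tf'$. Gaussian integration by parts gives $\sigma\frac d{d\sigma}\E f(ag)=-\E(\mathcal Lf)(ag)$. From \eqref{ode} one computes
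\[
\mathcal L(\Phi\ell)=-\Phi\lambda^2,\qquad \mathcal L(\Phi\lambda^2)=2\Phi\big((\ell'')^2-\lambda^2\big).
\]
It follows that $\sigma h'=J$, that $\sigma J'=2\ip{\ell''(1-\ell'')}_\sigma>0$, and that $\sigma(h-J/2)'=\ip{(\ell'')^2}_\sigma>0$.

The limits of $h/\sigma$ and $J/\sigma$ are $\sqrt{2/\pi}\int\Phi\ell$ and $\sqrt{2/\pi}\int\Phi\lambda^2$. They agree, because $\int\mathcal Lf=-\int f$ for $f=\Phi\ell$. The two-sided bounds follow by continuity.
\end{proof}

In particular,
\begin{equation}\label{kap}
\kappa(\alpha)=1+\alpha\,(h-J/2)(\sigma_\alpha)>1\qquad(\pi<\alpha<\infty).
\end{equation}

Now fix $\hat x$, let $y=\sign(A\hat x)$, and choose $T\supset\supp\hat x$ with $|T|=s$. Put $\sigma_S=\|\hat x|_{S^c}\|$. If $\sigma_S=0$, then $S$ is feasible. Otherwise define
\[
t^0=B\hat x|_S/\sigma_S,\qquad b=B\hat x/\sigma_S\ge0 .
\]
These depend on $S$ only through $S\cap T$. We have $y=\sign(A\hat x|_S/\sigma_S+\xi)$, where $\xi$ is standard Gaussian and independent of $A_S$. Thus, given $A_S$, the signs are independent, and their probability mass function is $e^{-\Psi(t^0)}$. Also $\E f(t^0_i)=\ip f_{\sigma_S}$. Given $t_i^0=t$, the variable $b_i$ is distributed as $t+g$ conditioned to be positive.

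\begin{lemma}\label{oracle}
Fix $\delta,\tau\in(0,1)$ and $K\ge1$. W.h.p.\ the following hold for all $S$ with $|S|\le Ks$ and $\sigma=\sigma_S>0$, where $\Delta=\delta(m\sigma+sL)$:
\begin{gather}
\Psi(t^0)\le mh(\sigma)+\Delta,\qquad\|\lambda(t^0)\|^2\le mJ(\sigma)+\Delta,\label{o1}\\
\Psi(t^0+\tau b)\le mh(\sigma)-\tau mJ(\sigma)+C\tau^2m\sigma+\Delta,\label{o2}\\
F(S)\ge mh(\sigma)-|S\setminus T|L-\Delta.\label{o3}
\end{gather}
\end{lemma}

\begin{proof}
Let $X_i$ be i.i.d.\ with $0\le X_i\le2\ell(t_i^0)$. By \eqref{lin}, $\E X_i^2e^{X_i/4}\le C\sigma$. Hence $\E e^{\eta(X_i-\E X_i)}\le e^{C\eta^2\sigma}$ for $|\eta|\le1/4$. Taking $\eta=\pm c\delta$ gives
\begin{equation}\label{bern}
\Pr\Big\{\Big|\sum_iX_i-m\E X_1\Big|>\Delta\Big\}\le2e^{-c\delta^2sL}.
\end{equation}
This survives a union bound over the $2^s$ sets $S\cap T$. Since $\lambda^2\le2\ell$, we obtain \eqref{o1}.

For \eqref{o2} take $X_i=\ell(t_i^0+\tau b_i)\le\ell(t_i^0)$. As $\ell''(t)\le Ce^{-t}$ and $b_i\ge0$,
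\[
X_i\le\ell(t_i^0)-\tau b_i\lambda(t_i^0)+C\tau^2b_i^2e^{-t_i^0}.
\]
We have $\E b_i\lambda(t_i^0)=\ip{(t+\lambda)\lambda}_\sigma=J(\sigma)$ and $\E[b_i^2\mid t_i^0=t]\le C(1+t^2)$. By \eqref{lin} the last term has mean at most $C\tau^2\sigma$.

For \eqref{o3}, use \eqref{lin} to choose $R=R(\delta)>0$ with $\ip{\ell\,1_{|t|>R}}_\sigma\le\delta\sigma$ for all $\sigma$. The set $I=\{i:|t_i^0|\le R\}$ is determined by $A_S$. Put $\Psi_I=\sum_{i\in I}\ell(t_i^0)$. By \eqref{bern}, w.h.p.\ $\Psi_I\ge mh(\sigma)-2\Delta$ for all $S$. Deleting the rows outside $I$ can only lower $F(S)$, so Lemma \ref{count} gives
\[
\E[e^{\Psi_I-F(S)}\mid A_S]\le\theta^{-Ks}e^{\theta|I|}.
\]
Take $\theta=\delta\ell(R)$. Then $\theta|I|\le\delta\Psi_I$, and so $\E e^{(1-\delta)\Psi_I-F(S)}\le\theta^{-Ks}$. Also
\[
\sum_Se^{-|S\setminus T|L}\le2^s(1+s/n)^n\le(2e)^s.
\]
By Markov's inequality, w.h.p.\ $F(S)\ge(1-\delta)\Psi_I-|S\setminus T|L-\delta sL$ for all $S$ in question. This is \eqref{o3} with $C\Delta$ in place of $\Delta$. Replace $\delta$ by $\delta/C$.
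\end{proof}

\begin{lemma}\label{true}
For $\epsilon\in(0,1/2)$ there is $\delta\in(0,\epsilon)$ such that w.h.p.\ every infeasible $S$ with $|S\setminus T|\le\delta s$ and $m\sigma_S\ge\epsilon sL$ satisfies
\[
|F(S)-mh(\sigma_S)|\le\epsilon\,mh(\sigma_S),\qquad |T\setminus S|\,\mu(S)^2\ge(1-\epsilon)\,mJ(\sigma_S).
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{oracle} with $K=2$, and put $\Delta'=\Delta+\delta sL\le3\delta m\sigma/\epsilon$. Then
\[
mh-\Delta'\le F(S)\le\Psi(t^0)\le mh+\Delta' .
\]
Since $\ip{w,t^0}=0$, we have $D(t^0)\le2\Delta'$. Lemma \ref{det} gives $\|w\|\le\sqrt{mJ+\Delta'}+2\sqrt{\Delta'}$. From $D(t^0+\tau b)\ge0$ and \eqref{o2},
\[
\ip{w,b}\ge mJ-C\tau m\sigma-2\Delta'/\tau .
\]
On the other hand,
\[
\ip{w,b}=\sigma^{-1}\sum_{j\in T\setminus S}\hat x_j\ip{B_j,w}\le\sqrt{|T\setminus S|}\,\mu(S)\|w\|.
\]
As $h,J\ge c\sigma$, it suffices to choose first $\tau$ and then $\delta$ small.
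\end{proof}

The next lemma shows that irrelevant columns rarely win with a large correlation. Fletcher and Rangan \cite{FR} used Brownian motion for a similar purpose in the analysis of OMP.

\begin{lemma}\label{false}
Fix $\epsilon,\eta>0$. The expected number of indices outside $T$ that PMP selects from a set $S$ satisfying
\begin{equation}\label{loud}
F(S)\ge\eta sL,\qquad\mu(S)^2\ge\max\{(2+\epsilon)L,\ \eta F(S)/s\}
\end{equation}
is $o(s)$.
\end{lemma}

\begin{proof}
Fix $j\notin T$ and run PMP with column $j$ deleted. This run is independent of the standard Gaussian vector $B_j$, and it agrees with the original run until $j$ is selected. Condition on it. Let $F_k$ and $w_k$ be its losses and weights at infeasible sets, and put $\bar w_k=w_k/\|w_k\|$.

The sets are nested, so Lemma \ref{det}, applied at the larger one, gives $\|w_k-w_l\|^2\le2|F_k-F_l|$. For an integer $p\ge0$ put $H=2^p\eta sL$, and consider the $k$ with $F_k\in[H,2H)$. For two such indices,
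\[
\|\bar w_k-\bar w_l\|^2\le\frac{\|w_k-w_l\|^2}{\|w_k\|\|w_l\|}\le C\,\frac{|F_k-F_l|}H .
\]
The Sudakov--Fernique comparison with Brownian motion on $[0,C]$ gives $\E\max_k\ip{B_j,\bar w_k}\le C$. Put $M_p^2=L\max\{2+\epsilon,2^p\eta^2\}$. By Gaussian concentration, the probability that $j$ is selected under \eqref{loud} is at most
\[
\sum_{p\ge0}2e^{-(M_p-C)^2/2}=o(e^{-L})=o(s/n).
\]
Now sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If $\alpha\le\pi$, apply Lemma \ref{finish} with $S=\emptyset$ and $\mathcal Y(\emptyset)=\{-1,1\}^m$. Here $F(\emptyset)=m\log2$.

Let $\alpha>\pi$ and $\epsilon<1/2$, and take $\delta$ from Lemma \ref{true}. Let $S$ be the first set of the run that is feasible or satisfies one of
\[
|S\setminus T|>\delta s,\qquad m\sigma_S<\epsilon sL,\qquad(1-\epsilon)mJ(\sigma_S)<(2+\epsilon)L|T\setminus S| .
\]
By Lemmas \ref{scalar} and \ref{true}, w.h.p.\ all earlier sets satisfy \eqref{loud} with $\eta=c\epsilon$. By Lemma \ref{false}, w.h.p.\ $|S\setminus T|\le\delta s$. If $S$ is feasible we are done, since $|S|\le(1+\epsilon)s$ and $\kappa(\alpha)>1$.

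Otherwise one of the last two conditions holds, and in either case
\begin{equation}\label{stop}
mJ(\sigma_S)\le2L|T\setminus S|+C\epsilon sL .
\end{equation}
In particular $m\sigma_S\le CsL$. By \eqref{o1},
\[
F(S)\le\Psi(t^0)\le mh(\sigma_S)+C\epsilon sL\le KsL
\]
for an absolute constant $K\ge2$. For each set $S'$ with $\sigma_{S'}>0$ define
\[
\mathcal Y(S')=\{y':\Psi(\diag(y')A\hat x|_{S'}/\sigma_{S'})\le KsL\}.
\]
This set is determined by $A_{S'}$. It has at most $e^{KsL}$ elements, because the numbers $e^{-\Psi}$ sum to one over $y'$. Since $y\in\mathcal Y(S)$, Lemma \ref{finish} applies. With $\alpha_n=m/(sL)$ and \eqref{stop}, the total number of iterations is at most
\[
s-|T\setminus S|+\frac{mh(\sigma_S)}L+C\epsilon s\le s\big[1+\alpha_n(h-J/2)(\sigma_S)+C\epsilon\big],
\]
and $\alpha_nJ(\sigma_S)\le2+C\epsilon$.

If $\alpha<\infty$, the monotonicity in Lemma \ref{scalar} and \eqref{kap} bound the bracket by a quantity that tends to $\kappa(\alpha)$ as $n\to\infty$ and then $\epsilon\to0$. If $\alpha=\infty$, then $\sigma_S\to0$, so $h(\sigma_S)/J(\sigma_S)\to1$ and the bracket is at most $2+C\epsilon+o(1)$.
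\end{proof}

\subsection{All Signals}

\begin{proof}[Proof of Theorem \ref{unif}]
By Lemma \ref{finish} with $S=\emptyset$ we may assume $m\ge sL$. Let $K$ be an absolute integer, to be fixed below. Constants in $O(\cdot)$ may depend on $K$ and $\gamma$, but $c$ and $C$ do not. Put $N=K'sL$, with $K'$ large in terms of $K$ and $\gamma$. For infeasible $S$, let $S^+$ be the set after one more iteration.

We claim that w.h.p., for every $y$, every consistent $s$-sparse unit vector $\hat x$ and every $S$ with $|S|\le(K+1)s$,
\begin{align}
F(S)&\ge cm\sigma_S-N,\label{u1}\\
\Psi(B\hat x|_S/\sigma)&\le Cm\sigma+N&&\text{if }\max\{\sigma_S,s/m\}\le\sigma\le1,\label{u2}\\
F(S)-F(S^+)&\ge c\min\{\mu(S)^2,F(S)\}&&\text{if }F(S)\ge N,\ \mu(S)\ge1.\label{u3}
\end{align}
We first deduce the theorem from these claims.

Let $T=\supp\hat x$, $|S|\le Ks$ and $F=F(S)\ge4N$. By \eqref{u1} and \eqref{u2}, $cF\le m\sigma_S\le CF$. Put $\sigma=F/(4Cm)$, with $C\ge1$ from \eqref{u2}. If $V\subset T$ and $\sigma_{S\cup V}\le\sigma$, then $\Psi(B\hat x|_{S\cup V}/\sigma)\le F/2$. Since $D\ge0$,
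\[
F/2\le\ip{w,B\hat x|_{S\cup V}}/\sigma\le\sqrt{|V|}\,\mu(S)\|w\|\,\sigma_S/\sigma\le C\sqrt{|V|F}\,\mu(S).
\]
So $\mu(S)^2\ge cF/|V|\ge1$. With \eqref{u3} we obtain an absolute constant $\Gamma\ge2$ such that
\begin{equation}\label{contr}
\begin{gathered}
m\sigma_S/\Gamma\le F(S)\le\Gamma m\sigma_S,\\
F(S^+)\le\Big(1-\frac1{\Gamma|V|}\Big)F(S)\quad\text{whenever }F(S)\ge\Gamma m\sigma_{S\cup V}.
\end{gathered}
\end{equation}

We now use the dyadic argument of Zhang \cite{Zh}. Follow the run until $F<4N$ or $|S|=Ks$, and divide it into stages. Suppose that a stage starts at $S$. Let $V_p$ consist of the $2^p-1$ indices in $T\setminus S$ with the largest $|\hat x_j|$, or of all of them if there are fewer. Put $\rho_p=\sigma_{S\cup V_p}$, and let $P\ge1$ be the least integer with $\rho_P<\rho_{P-1}/\Gamma^2$. Then $\rho_{P-1}>0$, so $2^{P-1}\le s$.

Set $H_p=\Gamma m\rho_p$ for $p<P$, and $H_P=H_{P-1}/\Gamma^2$. We have $F(S)\le H_0$, and $H_p\ge\max\{H_{p-1}/\Gamma^2,\Gamma m\rho_p\}$ for $1\le p\le P$. By \eqref{contr} with $V=V_p$, passing from $F\le H_{p-1}$ to $F<H_p$ takes at most $C2^p$ iterations. The stage ends at the first $S'$ with $F(S')<H_P$, so its length is at most $C2^P$.

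Unless the stage is the last one, \eqref{contr} gives $\sigma_{S'}<\rho_{P-1}$. Then $S'\setminus S$ contains at least $2^{P-1}$ indices of $T$. Hence all stages together take at most $Cs$ iterations. Fix $K$ larger than this absolute constant. The run then reaches $F(S)<4N$ with $|S|\le Ks$.

By Lemma \ref{count} with $\theta=s/m$,
\begin{equation}\label{few}
\#\{y:F(S)\le H\}\le e^{H+O(sL)}\qquad(|S|\le(K+1)s).
\end{equation}
So Lemma \ref{finish}, with a larger constant and $\mathcal Y(S)=\{y:F(S)\le4N\}$, shows that $4N/L+s$ more iterations suffice. It remains to prove the three claims.

\emph{Proof of \eqref{u1}.} Consider the sets $E=\{z\in\R^n:\ip{z,x}\ip{z,\hat x}\le0\}$, where $x$ and $\hat x$ are $(K+1)s$-sparse. They have $\Pi\le e^{O(sL)}$ traces on any $2m$ points. Let $\nu$ be the Gaussian measure and $\nu_m$ the empirical measure of the rows. The relative deviation inequality of Vapnik and Chervonenkis \cite{AS} states that $\nu(E)-\nu_m(E)\le\sqrt{N\nu(E)/m}$ for all $E$, except with probability $4\Pi e^{-N/4}$. Thus w.h.p.
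\begin{equation}\label{vc}
m\nu_m(E)\ge\tfrac12\big(m\nu(E)-N\big)\quad\text{for all }E.
\end{equation}
For $x\ne0$, $\pi\nu(E)$ is the angle between $x$ and $\hat x$. So $\nu(E)\ge\sigma_S/\pi$ whenever $\supp x\subset S$. Each row in $E$ contributes at least $\log2$ to $\Psi(Bx)$, which gives \eqref{u1}.

\emph{Proof of \eqref{u2}.} Put $z=\hat x/\sigma$ and $v=\hat x|_{S^c}/\sigma$. These are $s$-sparse, with $1\le\|z\|\le m/s$ and $\|v\|\le1$. The left side of \eqref{u2} is at most $\Psi(|Az|-|Av|)$.

For fixed $z,v$, each summand has the form $X=\ell(\|z\||g|-|g'|)$, where $g'^2\le g^2+g''^2$ and $g,g''$ are independent standard normals. The bounds $\ell(t)\le Ce^{-t}$ and $\ell(-|t|)\le C+t^2$ give
\[
\E e^{X/8}-1\le\E Xe^{X/8}\le C\,\E e^{-\|z\||g|+g'^2/4}\le C/\|z\| .
\]
On each support take $\sqrt{s/m}$-nets for $z$ and $v$. There are $e^{O(sL)}$ pairs of net points. By Markov's inequality, w.h.p.\ all of them satisfy $\Psi(|Az|-|Av|)\le Cm/\|z\|+O(sL)$. Since $m\ge sL$, w.h.p.\ $\|Ax\|\le C\sqrt m\|x\|$ for all $s$-sparse $x$. Moving to the nearest net points then changes $\sqrt\Psi$ by at most $C\sqrt s$, and $\|z\|$ by at most a factor of two.

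\emph{Proof of \eqref{u3}.} Fix $S$ and an integer $H\ge N$, and condition on $A_S$. Apply Lemma \ref{step} with $u^2=6H$ to every $y$ with $F(S)\le H$, every $j\notin S$ and every integer $1\le M\le u$. By \eqref{few}, the probability that a bad column occurs for some choice is at most
\[
\sum_{H\ge N}e^{O(sL)}\sqrt H\,e^{H-3H}=o(1).
\]
Now take $H=\lceil F(S)\rceil$ and $M=\lfloor\min\{\mu(S),\sqrt{F(S)}\}\rfloor$.
\end{proof}

\section{Proofs of Theorems 3 and 4}

Put $\sigma_\alpha=1$ for $\alpha\le\pi$, so that $\kappa(\alpha)=\alpha h(\sigma_\alpha)$ for all finite $\alpha$. If $\alpha<\infty$, fix $\sigma$ slightly below $\sigma_\alpha$. If $\alpha=\infty$, fix $\kappa''\in(\kappa',2)$ and define $\sigma$ by $mJ(\sigma)=\kappa''sL$; then $\sigma\to0$. In both cases Lemma \ref{scalar} gives a fixed $\epsilon\in(0,1/4)$ such that, for large $n$,
\begin{equation}\label{choice}
mh(\sigma)\ge(\kappa'+\epsilon)sL,\qquad mJ(\sigma)\le2(1-4\epsilon)(s-1)L .
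\end{equation}
In particular $m\sigma\le CsL$. Let $\delta\le\epsilon/2$ be sufficiently small in terms of $\epsilon$, and put $d_0=\lfloor\delta(s-1)\rfloor$.

\begin{lemma}\label{overlap}
For the signal \eqref{hard}, w.h.p.\ every feasible set of size at most $\kappa's$ contains at least $d_0$ indices of $U$.
\end{lemma}

\begin{proof}
Condition on $U$. Suppose that a set violates the statement, and let $S$ be its union with $\{1\}$. Then $(1-\delta)\sigma\le\sigma_S\le\sigma$. Since $h'\le C$, we have $mh(\sigma_S)\ge mh(\sigma)-C\delta sL$. Now \eqref{o3} and \eqref{choice} give $F(S)\ge(\epsilon-C\delta)sL>0$, a contradiction.
\end{proof}

Given $U$ and $V\subset U$ with $|V|\le d_0$, let $\Lambda_V$ be the density of the law of $(y,A_1,A_V)$ with respect to its law under $\QQ$. It does not depend on $U\setminus V$. The same density applies if the columns outside $U$ are included.

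\begin{lemma}\label{lr}
If $V\subset U$ and $1\le d=|V|\le d_0$, then
\[
\PP\{\Lambda_V>e^{(1-\epsilon)dL}\mid U\}\le e^{-\epsilon^2dL}.
\]
\end{lemma}

\begin{proof}
Let $\rho=d/(s-1)\le\delta\le1/8$. For row $i$ put $t=y_iA_{i1}\sqrt{1-\sigma^2}/\sigma$ and $g=y_i\sum_{j\in V}A_{ij}/\sqrt d$. Under $\QQ$, $t$ has the law described by $\ip\cdot_\sigma$, and $g$ is an independent standard normal. The factor of $\Lambda_V$ coming from this row is
\[
1+X=\frac1{\Phi(t)}\Phi\Big(\frac{t+\sqrt\rho\,g}{\sqrt{1-\rho}}\Big).
\]
Let $P_r$ be the Ornstein--Uhlenbeck operator, which multiplies the $k$th Hermite component by $r^k$. Then $X=(P_{\sqrt\rho}f_t)(g)$ with $f_t=1_{(-t,\infty)}/\Phi(t)-1$. The function $f_t$ has mean zero and first Hermite coefficient $\lambda(t)$.

Gaussian hypercontractivity states that $\|P_rf\|_q\le\|f\|_p$ for $1<p\le q$ and $r^2\le(p-1)/(q-1)$. Hence
\[
R(t):=\|P_{1/2}f_t\|_2\le\|f_t\|_{5/4}\le\big(2\Phi(t)\Phi(-t)\big)^{4/5}/\Phi(t).
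\]
By \eqref{lin}, $\ip{R^2}_\sigma+\ip{R^3}_\sigma\le C\sigma$. For fixed $t$, the Hermite expansion and hypercontractivity give
\[
\|X\|_2^2\le\rho\lambda(t)^2+16\rho^2R(t)^2,\qquad\|X\|_3\le\|P_{\sqrt{2\rho}}f_t\|_2\le\sqrt{8\rho}\,R(t).
\]
For $X\ge-1$ we have $(1+X)^{1+\epsilon}\le1+(1+\epsilon)X+\frac{\epsilon(1+\epsilon)}2X^2+C|X|^3$. Multiplying over the rows and using \eqref{choice}, we get, for small $\delta$,
\[
\log\E_\QQ\Lambda_V^{1+\epsilon}\le\frac{\epsilon(1+\epsilon)}2\rho\,mJ(\sigma)+C\rho^{3/2}m\sigma\le\epsilon(1-2\epsilon)dL .
\]
Since $\E_\PP[\Lambda_V^\epsilon\mid U]=\E_\QQ\Lambda_V^{1+\epsilon}$, Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{greedy}]
Fix the private randomness, and put $d=d_0$ and $N=\lfloor s(n/s)^\delta\rfloor$. By Lemma \ref{overlap} it suffices to show that w.h.p.\ the algorithm receives fewer than $d$ indices of $U$.

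Suppose that it receives at least $d$, and let $V$ consist of the first $d$. Deleting columns that have not won a round changes no winner. So the algorithm also receives all of $V$ when the columns in $U\setminus V$ are deleted.

List $U$ in uniformly random order. Fix a set of $d$ positions in the list, and now let $V$ be the indices in those positions. Let $\mathcal E$ be the event that the run without $U\setminus V$ receives all of $V$. Given $U$ and $V$, this event does not involve the deleted columns. Lemma \ref{lr} therefore gives
\[
\PP(\mathcal E)\le e^{-\epsilon^2dL}+e^{(1-\epsilon)dL}\,\QQ(\mathcal E),
\]
where under $\QQ$ the list is independent of the data. Given $U\setminus V$, the set $V$ is uniform among $n-s+d$ indices, and under $\QQ$ it is independent of the run. Hence
\[
\QQ(\mathcal E)\le\binom Nd\Big/\binom{n-s+d}d\le\big(2e^{-(1-\delta)L}\big)^d .
\]
There are at most $2^s$ sets of positions. The total probability is at most $2^s(e^{-\epsilon^2dL}+2^de^{-\epsilon dL/2})=o(1)$.
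\end{proof}

\begin{proof}[Proof of Theorem \ref{ld}]
Append $s-1$ columns to $A$ and use them as $U$ in \eqref{hard}. Then $y$ and the first $n$ columns have law $\QQ$, and $L$ changes by $o(1)$. The first assertion follows from Lemma \ref{overlap}.

For the second we condition on a good event, as in \cite{FP}. Let $\Omega$ be the event that $\Lambda_V\le e^{(1-\epsilon)|V|L}$ for all $V\subset U$ with $1\le|V|\le d_0$. Since $s=e^{o(L)}$, Lemma \ref{lr} gives
\[
\PP(\Omega^c)\le\sum_{d\ge1}(se^{-\epsilon^2L})^d=o(1).
\]

We may assume $\E_\QQ f=0$. In this proof $\|\cdot\|$ is the norm of $L^2(\QQ)$. Under $\QQ$, the blocks $(y,A_1),A_2,\dots,A_n$ are independent. The Hoeffding decomposition in $A_2,\dots,A_n$ writes $f=\sum_{|V|\le d_0}f_V$ with orthogonal terms. Here $f_V$ depends on $(y,A_1,A_V)$ and has mean zero in each $A_j$ with $j\in V$.

If $V\not\subset U$, then $\E_\PP[f_V1_\Omega\mid U]=0$, because a column in $V\setminus U$ is independent of the other data and of $\Omega$. If $\emptyset\ne V\subset U$, then the Cauchy--Schwarz inequality and $\E_\QQ\Lambda_V=1$ give
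\[
|\E_\PP[f_V1_\Omega\mid U]|\le\E_\QQ\big[|f_V|\Lambda_V1\{\Lambda_V\le e^{(1-\epsilon)|V|L}\}\big]\le\|f_V\|e^{(1-\epsilon)|V|L/2}.
\]
Since $\Pr\{V\subset U\}\le(s/n)^{|V|}$,
\[
\sum_{V\ne\emptyset}|\E_\PP f_V1_\Omega|\le\|f\|\Big(\sum_{d\ge1}n^d(s/n)^{2d}e^{(1-\epsilon)dL}\Big)^{1/2}
=\|f\|\Big(\sum_{d\ge1}(se^{-\epsilon L})^d\Big)^{1/2},
\]
which is $o(\|f\|)$. The pair $(y,A_1)$ has the same law under $\PP$ and $\QQ$. So $\E_\PP f_\emptyset=0$ and $|\E_\PP f_\emptyset1_\Omega|\le\|f\|\sqrt{\PP(\Omega^c)}$. Finally,
\[
|\PP(\Omega)\,\E_\PP f-\E_\PP f1_\Omega|\le\sqrt{\PP(\Omega^c)\Var_\PP f}.
\]
Combining these three estimates proves the theorem.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AK} E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. \emph{Theoret. Comput. Sci.} 209, 1998.
\bibitem{AS} M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. \emph{Discrete Appl. Math.} 47, 1993.
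\bibitem{AxS} K. Axiotis and M. Sviridenko. Gradient descent converges linearly for logistic regression on separable data. arXiv:2306.14381.
\bibitem{FP} A. Bandeira, A. El Alaoui, S. Hopkins, T. Schramm, A. Wein and I. Zadik. The Franz--Parisi criterion and computational trade-offs in high dimensional statistics. arXiv:2205.09727.
\bibitem{Bo} P. Boufounos. Greedy sparse signal reconstruction from sign measurements. \emph{Asilomar Conf.}, 2009.
\bibitem{BB} P. Boufounos and R. Baraniuk. 1-bit compressive sensing. \emph{CISS}, 2008.
\bibitem{CKLG} G. Chinot, F. Kuchelmeister, M. L\"offler and S. van de Geer. AdaBoost and robust one-bit compressed sensing. \emph{Math. Stat. Learn.} 5, 2022.
\bibitem{FR} A. Fletcher and S. Rangan. Orthogonal matching pursuit: a Brownian motion analysis. \emph{IEEE Trans. Signal Process.} 60, 2012.
\bibitem{FJPY} M. Friedlander, H. Jeong, Y. Plan and \"O. Y{\i}lmaz. NBIHT: an efficient algorithm for 1-bit compressed sensing with optimal error decay rate. \emph{IEEE Trans. Inform. Theory} 68, 2022.
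\bibitem{GZ} D. Gamarnik and I. Zadik. Sparse high-dimensional linear regression. Estimating squared error and a phase transition. \emph{Ann. Statist.} 50, 2022.
\bibitem{JLBB} L. Jacques, J. Laska, P. Boufounos and R. Baraniuk. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. \emph{IEEE Trans. Inform. Theory} 59, 2013.
\bibitem{Ku} D. Kunisky. Low coordinate degree algorithms I: universality of computational thresholds for hypothesis testing. arXiv preprint, 2024.
\bibitem{LGX} W. Liu, D. Gong and Z. Xu. One-bit compressed sensing by greedy algorithms. arXiv:1312.3418.
\bibitem{MM} N. Matsumoto and A. Mazumdar. Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing. arXiv:2207.03427.
\bibitem{MMu} A. Mazumdar and P. Mukherjee. On the role of normalization in binary iterative hard thresholding for 1-bit compressed sensing. arXiv:2607.15530.
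\bibitem{PV} Y. Plan and R. Vershynin. One-bit compressed sensing by linear programming. \emph{Comm. Pure Appl. Math.} 66, 2013.
\bibitem{SC} J. Scarlett and V. Cevher. Limits on support recovery with probabilistic models: an information-theoretic framework. arXiv:1501.07440.
\bibitem{SSZ} S. Shalev-Shwartz, N. Srebro and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. \emph{SIAM J. Optim.} 20, 2010.
\bibitem{Sh} Yu. Shtarkov. Universal sequential coding of single messages. \emph{Problems Inform. Transmission} 23, 1987.
\bibitem{VST} R. Venkataramanan, T. Sarkar and S. Tatikonda. Lossy compression via sparse linear regression: computationally efficient encoding and decoding. \emph{IEEE Trans. Inform. Theory} 60, 2014.
\bibitem{XOK} Y. Xu, M. Ohzeki and Y. Kabashima. Storage capacity of perceptron with variable selection. arXiv:2512.01861.
\bibitem{Zh} T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. \emph{IEEE Trans. Inform. Theory} 57, 2011.
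\end{thebibliography}
\end{document}
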